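# LIMITS OF NONLINEAR SEPARABILITY IN LINEAR ICA MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A linear ICA model that can be separated by a matrix is unique. We ask how much of this survives when the separator may be nonlinear. For every mixing matrix with a kernel of dimension $q\ge1$, we construct a sensor distribution with several standardized representations. Each can be separated with mean square error at most $\varepsilon$. Yet every blind separator has error at least $q-\varepsilon$ on one of them, while the pseudoinverse always has error $q$. A second construction treats the probability of error and shows that discrete sources need not be unique. In contrast, for a given matrix and up to location, a sensor distribution has at most one exactly separable discrete representation.

## 1. INTRODUCTION

Eriksson and Koivunen [EK03] showed that a linear ICA model is separable precisely when the mixing matrix has full column rank and at most one source is normal, and that separable models are unique. With more sources than sensors, they use uniqueness to justify reconstructing the signals from the source distributions, as in [LS00]. Such reconstructions are nonlinear, and they can be accurate, even exact [CG99, WV10].

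This suggests that their theorems might extend to nonlinear separators: if the sources can be recovered almost perfectly by someone who knows their distributions, then the sensors should tell us how to recover them. We show that this fails for every underdetermined mixing matrix, and we determine the worst-case mean square error of blind separation.

Related work deals mainly with the mixing matrix or the source distributions. Identifiability is developed further in [EK04, WS24, For26], and exponential sample bounds for the mixing matrix are proved in [ABG+14, XFC+26]. The non-vanishing condition in Kotlarski's three-source model [Kot67] is relaxed in [EW12]. It is classical that distinct characteristic functions can agree on an interval [Luk70], and this produces non-unique models. That kind of non-uniqueness can leave the optimal reconstruction unchanged, as Theorem 5.1(ii) below shows. We know of no earlier lower bound for the recovery of the signals themselves in almost separable models.

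Section 2 defines the notions of separability. Section 3 contains the main lower bound and a finite-sample version. Section 4 treats discrete sources, and Section 5 gives two positive results. Section 6 concludes, and the proofs are collected in the Appendix.

## 2. DEFINITIONS AND PROBLEM STATEMENT

The model is
$$X=AS,\tag{1}$$
where $S=(s_1,\dots,s_m)^T$ has independent non-degenerate real components. The $p\times m$ matrix $A$ has nonzero columns $\alpha_1,\dots,\alpha_m$, no two of them proportional. We write
$$K=\ker A,\qquad q=\dim K,\qquad P=A^{\#}A,$$
where $A^\#$ is the Moore–Penrose pseudoinverse. Thus $P$ projects orthogonally onto the row space $K^\perp$. The columnwise Kronecker product is denoted by $\odot$.

For non-normal sources, $A$ is identifiable [EK03, Thm 3.1]. We therefore regard it as known, which only strengthens a lower bound. A *representation* of a sensor distribution is a source vector $S$ for which $AS$ has that distribution. It is *standardized* if all sources have mean zero and variance one.

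A *separator* is a measurable map $g:\mathbb R^p\to\mathbb R^m$. We call a representation

1. *exactly separable*, if $g(AS)=S$ almost surely for some $g$,
2. *$\varepsilon$-separable in mean square*, if $E|g(AS)-S|^2\le\varepsilon$ for some $g$, and
3. *$\varepsilon$-separable in probability*, if $\Pr(g(AS)\ne S)\le\varepsilon$ for some $g$.

In these definitions $g$ may depend on the source distributions. A *blind* separator may depend only on $A$ and the sensor distribution, so the same map has to serve all representations.

**Example 1.** *Let the sources take the values $\pm1$, and let the first row of $A$ be $(1,2,4,\dots,2^{m-1})$. The model is exactly separable for every $m$.*

**Example 2.** *The pseudoinverse is a blind separator. For every standardized representation, $E|A^\#X-S|^2=\operatorname{tr}(I-P)=q$.*

## 3. SEPARATION IN MEAN SQUARE

Let $\mathcal D$ be the set of diagonal matrices that map $K$ into itself. Being symmetric, these are also the diagonal matrices that map $K^\perp$ into itself. Call an orthogonal $m\times m$ matrix $O$ *admissible* if it fixes $K^\perp$ pointwise and commutes with every member of $\mathcal D$. The identity and the reflection $2P-I$ are always admissible.

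If $m>p$ and any $p$ columns are independent, then $\mathcal D$ contains only scalars. Indeed, a non-scalar member would split the columns into two nonempty sets whose ranks add up to $p$. In this case every orthogonal map of $K$ is admissible.

**Theorem 3.1 (Blind separation in mean square).** *Let $q\ge1$ and $\varepsilon>0$. There are a sensor distribution, a smooth map $G:\mathbb R^p\to\mathbb R^m$ and, for every admissible $O$, a standardized representation $S^O$ of that distribution, such that*

*(i) $E|O\,G(AS^O)-S^O|^2\le\varepsilon$ for every admissible $O$, and*

*(ii) every separator $g$ has $E|g(AS^O)-S^O|^2\ge q-\varepsilon$ for $O=I$ or for $O=2P-I$.*

*The sources are symmetric and non-normal, with densities in the Schwartz class. If $A$ has rational entries, they may instead be taken to be lattice variables with finite moments of all orders.*

Proof. See Appendix.

By Example 2 the bound is sharp. For every $\varepsilon>0$, the worst-case blind error over standardized $\varepsilon$-separable models is exactly $q$, and the pseudoinverse attains it. The rotational ambiguity of normal sources [EK03, Example 1] reappears on the kernel, although no source is normal and each representation is almost perfectly separable.

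**Example 3.** *Take the matrix of [EK03, Example 3],*
$$A=\begin{pmatrix}1&0&1\\0&1&1\end{pmatrix},\qquad v=\tfrac1{\sqrt3}(1,1,-1)^T\in K .$$
*Here $\operatorname{rank}[A\odot A]=m$. The two separators in the theorem have the form*
$$A^\#x\pm\eta^{-1}\sin(u^Tx)\,v .$$
*Each is nearly exact for one of two models that no amount of data can distinguish. Source by source, their outputs have correlation close to $1/3$.*

The sources of Theorem 3.1 are nearly normal at coarse scale and oscillate rapidly at fine scale. The oscillation is a Riesz product [Zyg59]. It stores a linear form of a normal vector in a phase, as in continuous learning with errors [BRST21]. The new point is that independent sources can store all the kernel coordinates in this way, while the sensors carry no trace of their orientation.

The characteristic functions in this construction have zeros. One may hope that the conditions of [EK03, Thm 5.1(iii)] remove the difficulty. They leave an exponential sample complexity.

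**Theorem 3.2 (Finite samples).** *Let $q\ge1$ and $\varepsilon>0$. There is $c=c(A,\varepsilon)>0$ such that, for every sufficiently large $\mathcal I$, there are two source vectors $S^+,S^-$ with the following properties.*

*(i) The sources are symmetric, non-normal and sub-Gaussian. Their characteristic functions are strictly positive, their variances are within $\varepsilon$ of one, and their Fisher informations are at most $\mathcal I$.*

*(ii) Both vectors are $\varepsilon$-separable in mean square.*

*(iii) Any separator trained on $n\le e^{c\mathcal I}$ independent copies of $X$ has mean square error at least $q-\varepsilon$, on a new observation, for one of the two.*

Proof. See Appendix.

When $\operatorname{rank}[A\odot A]=m$, both models satisfy the hypotheses of [EK03, Thm 5.1(iii)].

## 4. SEPARATION IN PROBABILITY

For discrete sources it is natural to ask for exact recovery with high probability.

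**Theorem 4.1 (Blind separation of discrete sources).** *Let $q\ge1$ and $\varepsilon>0$. There is a sensor distribution with finitely many representations $S^0,\dots,S^{J-1}$, $J\ge2$, whose sources are discrete with finite moments of all orders, such that*

*(i) every $S^a$ is $\varepsilon$-separable in probability,*

*(ii) for every separator $g$ there is an $a$ with $\Pr(g(AS^a)+b=S^a)\le\varepsilon$ for all constant vectors $b$, and*

*(iii) no two of the $S^a$ agree in distribution up to permutation, location and scale of the sources.*

Proof. See Appendix.

It is stated in [EK03, Section 5], with a reference to [TJ99], that models with discrete sources are unique. By (iii), this fails for every underdetermined matrix unless the sources are further restricted. The proof uses the classical device of characteristic functions that agree on an interval. What it adds is near-perfect separability in each representation, together with near-certain failure of blind separation.

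## 5. EXACT SEPARATION

The implication from separability to uniqueness does extend to nonlinear separators in the following two cases.

**Theorem 5.1 (Uniqueness from exact separability).** *Let $S$ and $R$ be representations of the same sensor distribution.*

*(i) If both are discrete and exactly separable, then $R$ is distributed as $S+b$ for some $b\in K$.*

*(ii) Suppose that both have zero means and finite variances, that $\operatorname{rank}[A\odot A]=m$, and that $\{t:Ee^{it^TX}\neq0\}$ is connected. Then $E[S\mid AS=x]=E[R\mid AR=x]$ for almost every $x$ under the sensor distribution. If moreover $S$ is exactly separable, then $R$ is distributed as $S$.*

Proof. See Appendix.

Assertion (i) needs no moment, rank or alphabet conditions. Its proof peels off atoms one at a time, as is done for known finite alphabets in [BM17]. Together with Theorem 4.1 it exhibits a discontinuity for discrete sources. If the informed probability of error is zero, blind recovery up to location is possible. If it is any positive number, blind recovery can fail with probability arbitrarily close to one.

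Assertion (ii) shows that when $\operatorname{rank}[A\odot A]=m$, an example as in Theorem 3.1 must have a sensor characteristic function whose non-zero set is disconnected.

## 6. CONCLUSION

For underdetermined mixtures, a known mixing matrix and an almost perfect nonlinear separator do not make blind separation possible. In the worst case nothing improves on the pseudoinverse in mean square, and discreteness alone does not give uniqueness. These bounds concern unrestricted source distributions and do not apply to a fixed parametric family. Whether exact separability implies uniqueness outside the cases of Theorem 5.1 is left open.

## A. PROOFS

Throughout, $\hat f(u)=\int e^{iux}f(x)\,dx$, and $\|\cdot\|$ is the $L^2$ norm of a random variable or vector. Fix an orthonormal basis $v_1,\dots,v_q$ of $K$.

For an integer array $k=(k_{lj})$, $l\le q$, $j\le m$, put $\Delta_l=\operatorname{diag}(k_{l1},\dots,k_{lm})$. Call $k$ *resonant* if every $\Delta_l$ belongs to $\mathcal D$.

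**Lemma A.1.** *For every $L$ there are $\omega^0_1,\dots,\omega^0_q\in K^\perp$ and $c_0>0$ such that, whenever all $|k_{lj}|\le L+1$,*

*(a) $|\sum_l k_{lj}\omega^0_{lj}|\ge c_0$ for each $j$ such that $(k_{1j},\dots,k_{qj})\ne0$, and*

*(b) $|(I-P)\sum_l\Delta_l\omega_l^0|\ge c_0$ unless $k$ is resonant.*

*Proof.* Each of these finitely many expressions is a nonzero linear function of $(\omega^0_l)\in(K^\perp)^q$. In (a) this holds because $\alpha_j\neq0$, so that some vector $A^Tt$ has a nonzero $j$th coordinate. In (b) it holds because some $\Delta_l$ does not preserve $K^\perp$. Choose a point outside all their kernels. □

**Proof of Theorem 3.1.**

*Parameters.* Choose $\delta>0$ with $\delta^2<\varepsilon$, $2\delta<\sqrt q$ and $(\sqrt q-2\delta)^2>q-\varepsilon$. Choose $\tau,\eta\in(0,1)$ small and then $L\ge1$ large, so that
$$\sqrt q\left(\frac m\eta\sqrt{\frac2{L+1}}+\eta^2+\tau\right)\le\delta.\tag{2}$$
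Let
$$w(\theta)=\sum_{|k|\le L}w_ke^{ik\theta},\qquad w_k=1-\frac{|k|}{L+1},$$
be the Fejér kernel, which is even and nonnegative.

Let $\rho$ be an even Schwartz probability density with variance $\tau^2$ and with $\hat\rho$ supported in some interval $[-\beta,\beta]$. It is obtained by squaring the Fourier transform of an even smooth bump function, normalizing and rescaling. Let $\gamma$ be the $N(0,1-\tau^2)$ density. Finally, put $\omega_l=\Lambda\omega_l^0$, where $c_0\Lambda>\beta\sqrt m$.

*The sources.* Fix an admissible $O$. Let the pairs $(y_j,z_j)$, $j\le m$, be independent, with densities
$$\rho(y)\gamma(z)\prod_{l=1}^q w\big(\omega_{lj}(y+z)-\eta(Ov_l)_j\,z\big).\tag{3}$$
Put $s_j=y_j+z_j$. Write $S=S^O=Y+Z$ and
$$\theta_{lj}=\omega_{lj}s_j-\eta(Ov_l)_jz_j .$$

Expand the product in (3). By Lemma A.1(a), every term except the constant one has a frequency in $y$ outside $[-\beta,\beta]$. Such a term vanishes when integrated against $\rho(y)$ times a polynomial in $y$. Hence (3) is a probability density, $z_j$ has density $\gamma$, and
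$$Ey_j=0,\qquad Ey_j^2=\tau^2,\qquad Ey_jz_j=0 .$$
So $S$ is standardized. It is symmetric because (3) is even.

If (3) is multiplied by $e^{i\theta_{lj}}$, the same argument leaves only the term with coefficient $w_{-1}$. Therefore
$$E|e^{i\theta_{lj}}-1|^2=2(1-w_{-1})=\frac2{L+1}.\tag{4}$$

*The sensor distribution.* Put $W_k=\prod_{l,j}w_{k_{lj}}$ and $\omega(k)=\sum_l\Delta_l\omega_l$. Summing over arrays with $|k_{lj}|\le L$, the characteristic function of $S$ is
$$\Phi^O(\xi)=\sum_kW_k\Big[\prod_j\hat\rho\big(\xi_j+\omega(k)_j\big)\Big]\exp\Big(-\frac{1-\tau^2}2\Big|\xi+\omega(k)-\eta\sum_l\Delta_lOv_l\Big|^2\Big).\tag{5}$$
It is smooth with compact support. Thus the sources have Schwartz densities and are not normal.

The distribution of $AS$ is determined by the values of (5) at $\xi\in K^\perp$. For such $\xi$, a nonzero term requires $\xi+\omega(k)\in[-\beta,\beta]^m$, and hence $|(I-P)\omega(k)|\le\beta\sqrt m$. By Lemma A.1(b), $k$ is then resonant. Consequently
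$$\xi+\omega(k)\in K^\perp,\qquad \sum_l\Delta_lOv_l=O\sum_l\Delta_lv_l\in K .$$
The squared norm in (5) therefore equals
$$|\xi+\omega(k)|^2+\eta^2\Big|\sum_l\Delta_lv_l\Big|^2,$$
which does not involve $O$. All the $S^O$ have the same sensor distribution.

*Assertion (i).* Define
$$H(x)=\frac1\eta\sum_l\sin(\omega_l^TA^\#x)\,v_l,\qquad G(x)=A^\#x+H(x).$$
Since $\omega_l\in K^\perp$, we have $\omega_l^TA^\#X=\omega_l^TS$. The vectors $Ov_l$ form an orthonormal basis of $K$, so
$$|OG(X)-S|^2=\sum_l\big(\eta^{-1}\sin(\omega_l^TS)-(Ov_l)^TS\big)^2.\tag{6}$$
Let $\zeta_l=(Ov_l)^TZ$, a centered normal variable of variance at most one. Then
$$\omega_l^TS=\eta\zeta_l+\sum_j\theta_{lj},\qquad (Ov_l)^TS=\zeta_l+(Ov_l)^TY .$$
We have the three estimates
$$\|\sin(\omega_l^TS)-\sin(\eta\zeta_l)\|\le\sum_j\|e^{i\theta_{lj}}-1\|=m\sqrt{\tfrac2{L+1}},$$
$$\|\eta^{-1}\sin(\eta\zeta_l)-\zeta_l\|\le\tfrac16\eta^2\|\zeta_l^3\|\le\eta^2,\qquad \|(Ov_l)^TY\|=\tau .$$
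The first uses (4). Together with (2) and (6), they give $\|OG(X)-S\|\le\delta$.

*Assertion (ii).* For $O=I$ and $O=2P-I$, the separators of (i) are $A^\#x+H(x)$ and $A^\#x-H(x)$. By (i),
$$\|H(X)\|\ge\|(I-P)S^I\|-\delta=\sqrt q-\delta .$$
The two separators are at distance $2\|H(X)\|$ in $L^2$ of the common sensor distribution. Any $g$ is thus at distance at least $\|H(X)\|$ from one of them. For that choice of $O$,
$$\|g(AS^O)-S^O\|\ge\sqrt q-2\delta .$$

*Lattice sources.* Let $A$ be rational, and let $f_j$ be the density of $s_j$. Replace $s_j$ by a variable that takes the value $n/M$, $n\in\mathbb Z$, with probability $f_j(n/M)/M$. By Poisson summation, the new joint characteristic function is
$$\sum_{h\in\mathbb Z^m}\Phi^O(\xi+2\pi Mh).\tag{7}$$
All the $\Phi^O$ are supported in one cube $[-T,T]^m$. For large $M$, (7) therefore agrees with $\Phi^O$ near $0$, $\pm\omega_l$ and $\pm2\omega_l$. This preserves the total mass, all moments and the expectation of (6).

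For $\xi\in K^\perp$, a nonzero term of (7) requires $|(I-P)h|\le T\sqrt m/(2\pi M)$. Since $P$ is rational, for large $M$ this forces $h\in K^\perp$. So (7) is again independent of $O$ on $K^\perp$, and the proof of (ii) is unchanged. □

**Proof of Theorem 3.2.** Keep $\delta,\eta,L$ and $H$ as above, drop the variables $y_j$, and let $\Lambda\to\infty$. Constants may depend on $A$ and $\varepsilon$. Let $\gamma$ now be the standard normal density, and give $s_j^\pm$ the density $f_j^\pm$ proportional to
$$\gamma(x)\prod_lw\big((\omega_{lj}\mp\eta v_{lj})x\big).$$
Relative to a standard normal vector $N$, the distribution of $S^\pm$ has density
$$\frac1{C_\pm}\sum_kW_k\,e^{i(\nu_k^\pm)^TN},\qquad \nu_k^\pm=\omega(k)\mp\eta\sum_l\Delta_lv_l .\tag{8}$$
By Lemma A.1(a), $|\nu_k^\pm|\ge c_0\Lambda-O(1)$ for $k\neq0$. Hence $C_\pm=1+O(e^{-c_1\Lambda^2})$ for some $c_1>0$, and each moment of $S^\pm$ tends to that of $N$. The same lemma shows that (4) holds up to $o(1)$. The estimates following (6), with $Y=0$, give
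$$\|A^\#X\pm H(X)-S^\pm\|\le\delta+o(1).\tag{9}$$
This proves (ii).

The densities $f_j^\pm$ are even and bounded by a constant times $\gamma$. Their characteristic functions are positive combinations of shifted Gaussian functions. They stay bounded away from zero at a frequency of order $\Lambda$, so the sources are not normal. Since $\sqrt w$ is bounded and Lipschitz, the Fisher information satisfies
$$4\int\Big(\big(\sqrt{f_j^\pm}\,\big)'\Big)^2\le C_1\Lambda^2 .$$
Taking $\Lambda^2=\mathcal I/C_1$ proves (i).

Now condition (8) on $AN$, that is, on $PN$. Relative to the distribution of $AN$, the sensors have density
$$\frac1{C_\pm}\sum_kW_k\,e^{i(P\nu_k^\pm)^TA^\#x}\,e^{-|(I-P)\nu_k^\pm|^2/2}.$$
For resonant $k$, neither $P\nu_k^\pm$ nor $|(I-P)\nu^\pm_k|$ depends on the sign. By Lemma A.1(b), the other terms are $O(e^{-c_1\Lambda^2})$, after decreasing $c_1$ if necessary. So for $n\le e^{c_1\Lambda^2/2}$, the distributions of $n+1$ observations under the two models are $o(1)$ apart in total variation.

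Let $g$ be a trained separator. Let $h$ be the projection of $(I-P)g$ onto the ball of radius $\sqrt q/\eta$ centered at the origin. This ball contains $\pm H$, so (9) gives
$$\|g-S^\pm\|\ge\|h\mp H\|-\delta-o(1)$$
under the model $\pm$. Since $h$ and $H$ are bounded, the total variation estimate yields
$$E_+|h-H|^2+E_-|h+H|^2\ge2E_+|H|^2-o(1)\ge2(\sqrt q-\delta)^2-o(1).$$
For one sign the error is thus at least $(\sqrt q-2\delta)^2-o(1)$. This proves (iii) with $c=c_1/(2C_1)$. □

The next lemma supplies the distributions for Theorem 4.1.

**Lemma A.2.** *Let $B\in\mathbb N$ and $\delta>0$. For every sufficiently small $\beta>0$ there are distributions $F,Q_0,\dots,Q_B$ on $\mathbb Z$, with finite moments of all orders, such that*

*(a) the characteristic function of $F$ vanishes outside $[-\beta,\beta]+2\pi\mathbb Z$,*

*(b) $Q_r(\{r\})\ge1-\delta$, and*

*(c) the characteristic functions of the $Q_r$ coincide on $[-m\beta,m\beta]+2\pi\mathbb Z$.*

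*Proof.* Take $F(n)=\beta\rho(\beta n)$, where $\rho$ is a Schwartz density with $\hat\rho$ supported in $[-1,1]$. Poisson summation gives total mass one and (a).

Let $h$ be a real Schwartz function with $\hat h=1$ on $[-m,m]$ and $\hat h=0$ outside $[-2m,2m]$. Put
$$D_r(n)=\beta h(\beta n)-\beta h(\beta(n-r)).$$
Then $\sum_n|D_r(n)|\le r\beta\int|h'|$. For $2m\beta<\pi$, Poisson summation shows that $D_r$ has Fourier transform $1-e^{iru}$ on $[-m\beta,m\beta]$.

Let $D=\sum_{r\le B}|D_r|$, with total mass $\sigma=O(\beta)$, and set
$$Q_r=\frac{\mathbf 1_{\{r\}}+D_r+D}{1+\sigma}.$$
This is a probability distribution with $Q_r(\{r\})\ge1/(1+\sigma)$. On $[-m\beta,m\beta]$ its transform is $(1+\hat D)/(1+\sigma)$, whatever the value of $r$. □

**Proof of Theorem 4.1.** Let $\mathbb F$ be the field generated by the entries of $A$, and let $\vartheta>0$ be transcendental over $\mathbb F$. Choose a minimal linearly dependent set $C$ of columns, numbered so that $1\in C$. Let $c\in K\cap\mathbb F^m$ have support $C$. Take an integer $J\ge\max(2,3/\varepsilon)$, put $M=J^2$, and apply Lemma A.2 with $B=JM$ and $\delta=\min(\varepsilon/2,1/4)$.

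For $0\le a<J$, define the independent sources of $S^a$ as follows.

- Let $s_1=c_1(\vartheta d+n_1)$. Here $d$ is uniform on $\{0,\dots,M-1\}$, and given $d$, the variable $n_1$ has distribution $Q_{ad}$.
- For $j\in C\setminus\{1\}$, let $s_j=c_jn_j$, where $n_j$ has distribution $F$.
- For $j\notin C$, let $s_j=\vartheta^jd_j$, where $d_j$ is uniform on $\{0,1\}$.

For $t\in\mathbb R^p$ put $u_j=c_j\alpha_j^Tt$, so that $\sum_{j\in C}u_j=0$. The part of $Ee^{it^TX}$ contributed by $C$ is
$$E\big[e^{iu_1\vartheta d}\,\hat Q_{ad}(u_1)\big]\prod_{j\in C\setminus\{1\}}\hat F(u_j).$$
If the product over $j$ is nonzero, then $u_1\in[-m\beta,m\beta]+2\pi\mathbb Z$. By Lemma A.2(c), the sensor distribution does not depend on $a$.

(i) The vector $X$ is a polynomial in $\vartheta$ with coefficients in $\mathbb F^p$, and so it determines these coefficients. They give $d$, every $d_j$, and
$$\sum_{j\in C}c_jn_j\alpha_j=\sum_{j\in C\setminus\{1\}}c_j(n_j-n_1)\alpha_j .$$
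By minimality of $C$, the differences $n_j-n_1$ are determined too. Let $g_a$ be the separator that completes this information with the guess $n_1=ad$. It is correct for $S^a$ with probability at least $1-\delta$.

(ii) Note that $g_a(X)=g_0(X)+ad\,c$. Given $g$ and constants $b_0,\dots,b_{J-1}$, consider the events
$$\mathcal E_a=\{g(X)+b_a=g_a(X)\}.$$
Any two of them can occur together for at most one value of $d$, so their intersection has probability at most $1/M$. Hence
$$\sum_a\Pr(\mathcal E_a)\le1+\binom J2\frac1M\le\frac32 .$$
For some $a$, therefore,
$$\Pr(g(AS^a)+b_a=S^a)\le\frac3{2J}+\delta\le\varepsilon .$$
Since the $b_a$ were arbitrary, (ii) follows.

(iii) Only the first source depends on $a$, so it suffices to show that its versions are not related by changes of location and scale. Their characteristic functions agree near zero, so they have equal variances, and any such change would be an isometry. But the $M$ heaviest atoms of the $a$th version form a progression with step $|c_1|(\vartheta+a)$, and these steps are distinct. □

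**Proof of Theorem 5.1.**

(i) Exact separability means that $A$ is injective on the product of the sets of atoms. Thus each atom of $X$ has a single decomposition $\sum_ja_j\alpha_j$ in each representation, and its probability is the product of those of the $a_j$.

Choose a linear functional $\ell$ with $\ell(\alpha_j)\ne0$ for all $j$, and order $\mathbb R^2$ lexicographically. Assign *keys* to the atoms $x$ of $X$ and $a$ of $s_j$ by
$$\big(-\log\Pr(X=x),\ \ell(x)\big),\qquad \big(-\log\Pr(s_j=a),\ a\,\ell(\alpha_j)\big),$$
and likewise for $R$. In either representation, the key of $x$ is the sum of the keys in its decomposition. Only finitely many atoms have keys below any given bound.

Each source has a unique atom of least key, and in either representation these combine to the least atom of $X$. Translate $S$ and $R$ so that all least atoms are $0$. The two translations differ by an element of $K$. From each key subtract the key of the corresponding atom $0$. Keys remain additive, and every nonzero atom now has a positive key.

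Consider the triples (index $j$, atom, key) of each representation. Suppose that the two collections differ. Among the triples belonging to only one of them, take $(j,a,\kappa)$ with least key, say from $S$. Then $a\neq0$, and $a\alpha_j$ is an atom of $X$ with key $\kappa$. Let $\sum_ib_i\alpha_i$ be its decomposition in $R$.

If only one $b_i$ is nonzero, then $i=j$ and $b_j=a$, because no two columns are proportional. So $(j,a,\kappa)$ also belongs to $R$, a contradiction.

If at least two are nonzero, then each $b_i$ has key smaller than $\kappa$, and so is also an atom of $s_i$. This gives a second decomposition of $a\alpha_j$ in $S$, again a contradiction.

The collections thus coincide. Corresponding sources have the same atoms with proportional probabilities, and hence the same distribution.

(ii) Let $\varphi_j$ and $\psi_j$ be the characteristic functions of the sources in $S$ and $R$. Let $U=\{t:Ee^{it^TX}\ne0\}$, and put $d_j=\psi_j'/\psi_j-\varphi_j'/\varphi_j$. Two logarithmic differentiations of $\prod_j\varphi_j(\alpha_j^Tt)=\prod_j\psi_j(\alpha_j^Tt)$ give
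$$\sum_jd_j'(\alpha_j^Tt)\,\alpha_j\alpha_j^T=0,\qquad t\in U .$$
By the rank condition, $d_j'(\alpha_j^Tt)=0$ on $U$. At $t=0$ this says that the variances agree. Since $U$ is connected and the means are zero, it also gives $d_j(\alpha_j^Tt)=0$ on $U$. Consequently
$$\varphi_j'(\alpha_j^Tt)\prod_{k\ne j}\varphi_k(\alpha_k^Tt)=\psi_j'(\alpha_j^Tt)\prod_{k\ne j}\psi_k(\alpha_k^Tt)\tag{10}$$
on $U$, and by continuity on its closure.

The open complement $V$ of that closure is covered by the finitely many closed sets $\{t:\varphi_k(\alpha_k^Tt)=0\}$. Their interiors therefore have a union that is dense in $V$. On the $k$th interior both $\varphi_k$ and $\varphi_k'$ vanish at $\alpha_k^Tt$. So the left side of (10) vanishes on $V$, and likewise the right side.

Thus (10) holds everywhere. It says that $E[Se^{it^TAS}]=E[Re^{it^TAR}]$, so the two conditional means are the same function $g$. If $S$ is exactly separable, then $S=g(AS)$, and
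$$E|R-g(AR)|^2=E|R|^2-E|g(X)|^2=E|S|^2-E|g(X)|^2=0 .$$
Hence $R=g(AR)$ is distributed as $S$. □

## B. REFERENCES

[ABG+14] J. Anderson, M. Belkin, N. Goyal, L. Rademacher, and J. Voss. The more, the merrier: the blessing of dimensionality for learning large Gaussian mixtures. In *Proc. COLT*, 2014.

[BM17] M. Behr and A. Munk. Identifiability for blind source separation of multiple finite alphabet linear mixtures. *IEEE Trans. on Information Theory*, 63(9), 2017.

[BRST21] J. Bruna, O. Regev, M.J. Song, and Y. Tang. Continuous LWE. In *Proc. STOC*, 2021.

[CG99] P. Comon and O. Grellier. Non-linear inversion of underdetermined mixtures. In *Proc. First Int. Workshop on ICA and Signal Separation*, pages 461–465, 1999.

[EK03] J. Eriksson and V. Koivunen. Identifiability and separability of linear ICA models revisited. In *Proc. ICA2003*, Nara, Japan, 2003.

[EK04] J. Eriksson and V. Koivunen. Identifiability, separability, and uniqueness of linear ICA models. *IEEE Signal Processing Letters*, 11(7):601–604, 2004.

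[EW12] K. Evdokimov and H. White. Some extensions of a lemma of Kotlarski. *Econometric Theory*, 28(4):925–932, 2012.

[For26] P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

[Kot67] I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*, 20(1):69–76, 1967.

[LS00] M.S. Lewicki and T.J. Sejnowski. Learning overcomplete representations. *Neural Computation*, 12(2):337–365, 2000.

[Luk70] E. Lukacs. *Characteristic Functions*. Griffin, second edition, 1970.

[TJ99] A. Taleb and C. Jutten. On underdetermined source separation. In *Proc. ICASSP*, volume 3, pages 1445–1448, 1999.

[WS24] K. Wang and A. Seigal. Identifiability of overcomplete independent component analysis. arXiv:2401.14709, 2024.

[WV10] Y. Wu and S. Verdú. Rényi information dimension: fundamental limits of almost lossless analog compression. *IEEE Trans. on Information Theory*, 56(8):3721–3748, 2010.

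[XFC+26] W. Xiao, Y. Fang, H. Chen, S. Jia, V.D. Calhoun, and Y. Bi. Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852, 2026.

[Zyg59] A. Zygmund. *Trigonometric Series*. Cambridge University Press, second edition, 1959.
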